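\documentclass[aps,onecolumn,nofootinbib,notitlepage]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem*{theorem}{Theorem}
\newtheorem*{lemma}{Resampling Lemma}
\newcommand{\I}{\mathrm{I}}
\newcommand{\Ent}{\mathrm{H}}
\newcommand{\Idep}{\mathrm{I}_{\mathrm{dep}}}
\newcommand{\Icap}{\mathrm{I}_{\cap}}
\newcommand{\Ipart}{\mathrm{I}_{\partial}}

\begin{document}

\title{Dependency-Based Unique Information via One Resampling Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
James, Emenheiser, and Crutchfield defined a measure of unique information
from a lattice of maximum entropy distributions. They showed that, for two
sources and a target on finite alphabets, it yields a partial information
decomposition that satisfies symmetry, self-redundancy, monotonicity, local
positivity, and identity, yet violates the Blackwell property. Existing proofs
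first work out maximum entropy distributions on the lattice. Here, we prove the
whole result without a formula for any of them. One inequality, obtained by
redrawing a variable from its neighbors, controls every node that matters. The
four components are then the gaps between a single symmetric quantity and its
four bounds. The identity axiom and an exact counterexample to the Blackwell
property come from distributions that are their own entropy maximizers.
\end{abstract}

\maketitle

\section{Introduction}

When two variables are informative about a third, what they reveal may be
common to both, particular to one, or available only from the pair. The
\emph{partial information decomposition} (PID) of Williams and Beer~\cite{WB}
organizes these possibilities, but its axioms do not fix their sizes. Many
measures have been proposed to do so, and they are judged largely by the
properties that can be proved of them~\cite{Liardi}.

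The measure $\Idep$ of James, Emenheiser, and Crutchfield~\cite{JEC} has a
notable combination of these. With two sources, it gives a nonnegative
decomposition that obeys the identity axiom and still responds to the
dependence between the sources. Its definition, however, involves eight
entropy maximizations. The known proofs solve some or all of those that have
closed-form solutions and then handle the remaining one by a separate argument.

The following removes the need to solve them. The idea is to take a maximum
entropy distribution, discard one variable, and redraw it from its true
conditional distribution given its neighbors. Under a condition that can be
read off from the constraints, this preserves them, and so it cannot raise the
entropy. The resulting inequality supplies every upper bound that the proof
needs. The lower bounds say only that two sources are at least as informative
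as one. The theorem is that of Ref.~\cite{JEC}; our contribution is the proof.

Section~\ref{sec:background} recalls the axioms and the earlier proofs.
Section~\ref{sec:unique} defines the measure and states the inequality and the
theorem. Section~\ref{sec:examples} gives the counterexample,
Section~\ref{sec:discussion} compares the arguments, and
Section~\ref{sec:conclusion} closes. Three short appendices hold the general
proofs. Beyond the existence and uniqueness of entropy maximizers, we use only
the chain rule, the nonnegativity of conditional mutual information, and the
fact that the uniform distribution maximizes entropy on a finite
set~\cite{CT}.

\section{Background}
\label{sec:background}

Throughout, $p$ is a joint distribution of two \emph{sources} $X_0,X_1$ and a
\emph{target} $Y$ on finite alphabets. Zero probabilities are allowed, and
information is measured in bits. We abbreviate:
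\begin{align*}
  I_0=\I[X_0:Y]~,\qquad I_1=\I[X_1:Y]~,\qquad I_{01}=\I[X_0X_1:Y]~.
\end{align*}

\subsection{The Bivariate Decomposition}

The PID lattice for two sources has four elements, ordered by
$0\cdot1\preceq0\preceq01$ and $0\cdot1\preceq1\preceq01$. A decomposition
assigns to each a \emph{partial information}: the redundancy
$\Ipart[0\cdot1]$, the unique informations $\Ipart[0]$ and $\Ipart[1]$, and
the synergy $\Ipart[01]$. The \emph{shared informations} are the sums
$\Icap[\alpha]=\sum_{\beta\preceq\alpha}\Ipart[\beta]$. The properties at issue
are these~\cite{WB,Harder,BROJA,Rauh}:
\begin{itemize}
\item[\textbf{(S)}] Exchanging the sources leaves $\Icap[0\cdot1]$ unchanged.
  \hfill\emph{(symmetry)}
\item[\textbf{(SR)}] $\Icap[0]=I_0$, $\Icap[1]=I_1$, and $\Icap[01]=I_{01}$.
  \hfill\emph{(self-redundancy)}
\item[\textbf{(M)}] If $\alpha\preceq\beta$, then
  $\Icap[\alpha]\le\Icap[\beta]$. \hfill\emph{(monotonicity)}
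\item[\textbf{(LP)}] $\Ipart[\alpha]\ge0$ for all $\alpha$.
  \hfill\emph{(local positivity)}
\item[\textbf{(Id)}] If $Y=(X_0,X_1)$, then $\Icap[0\cdot1]=\I[X_0:X_1]$.
  \hfill\emph{(identity)}
\item[\textbf{(BP)}] $\Ipart[0]=0$ exactly when
  $p(x_0|y)=\sum_{x_1}\kappa(x_0|x_1)p(x_1|y)$ for some channel $\kappa$.
  \hfill\emph{(Blackwell)}
\end{itemize}
Axiom \textbf{(SR)} imposes three equations on four unknowns. A measure that
prescribes both unique informations must therefore be shown to be consistent
with it.

\subsection{Extant Proofs}
\label{sec:extant}

The original proof~\cite[Apps.~A--C]{JEC} derives three product and Markov
forms for the maximum entropy distributions. It uses them to evaluate nodes and
to relate the lattice's thirteen edges, and it identifies the top edge with the
connected information~\cite{Schneidman}. Local positivity and symmetry are then
argued by cases, according to which edge is smallest. The failure of
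\textbf{(BP)} is seen in computed examples. Kay and Ince~\cite{KI} carried the
construction over to Gaussian systems.

The closest work, and the simplest earlier treatment we know, is by Van Santen,
Rosseel, and Marinazzo~\cite{VRM}. They evaluate the four relevant edges, using
the explicit maximizer with conditionally independent sources, and obtain the
redundancy in closed form as the larger of two co-informations (their App.~A).
An expansion of the co-information in entropies turns this into a maximum over
a family of reference distributions (their Prop.~4). General results on such
families then give \textbf{(S)}, \textbf{(SR)}, \textbf{(M)}, and \textbf{(LP)}
(their Props.~1 and~3). Our Eq.~\eqref{eq:atoms} below is equivalent to their
closed form.

We also borrow two pieces of bookkeeping. Describing a PID by its \emph{union
information}, the total less the synergy, follows Griffith and Koch~\cite{GK};
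see also Gomes and Figueiredo~\cite{GF}. The range of values that makes a
bivariate PID nonnegative was noted by Goodwell and Kumar~\cite{Goodwell}.

\section{Unique Information}
\label{sec:unique}

We first recall the construction of Ref.~\cite{JEC}, then state our one tool,
and finally state the theorem.

\subsection{Constraints and Their Maximizers}

A \emph{constraint} is a nonempty subset of $\{X_0,X_1,Y\}$. A \emph{node}
$\sigma$ is a collection of constraints, written with colons between them, that
covers all three variables and in which no constraint contains another. Let
$\Delta(\sigma)$ be the set of distributions whose marginal on each constraint
of $\sigma$ is that of $p$. This set is compact and convex, and it contains
$p$. Since entropy is continuous and strictly concave, $\Delta(\sigma)$ has a
unique member $p_\sigma$ of largest entropy. A subscript $\sigma$ marks
quantities computed from $p_\sigma$, and we set:
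\begin{align*}
  F(\sigma)=\I_\sigma[X_0X_1:Y]~.
\end{align*}

The top node $X_0X_1Y$ plays no role. Each of the other eight is specified by
which of the pairs $X_0X_1$, $X_0Y$, and $X_1Y$ it contains. Two contain both
source-target pairs, and we call them the \emph{fork} and the \emph{triangle}:
\begin{align*}
  \phi=X_0Y{:}X_1Y~,\qquad \tau=X_0X_1{:}X_0Y{:}X_1Y~.
\end{align*}
Four edges of the lattice add the constraint $X_0Y$:
\begin{equation}
\begin{aligned}
  X_0{:}X_1{:}Y&\to X_0Y{:}X_1~, &\qquad X_0X_1{:}Y&\to X_0X_1{:}X_0Y~,\\
  X_1Y{:}X_0&\to\phi~, &\qquad X_0X_1{:}X_1Y&\to\tau~.
\end{aligned}
\label{eq:edges}
\end{equation}
By definition, $\Idep[0]$ is the smallest increment of $F$ along these edges.
Exchanging the sources defines $\Idep[1]$.

\subsection{Bounding Dependencies}

Call two distinct variables \emph{neighbors} in $\sigma$ if some constraint of
$\sigma$ contains both.

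\begin{lemma}
Let $V$ be one of the variables, $W$ the other two, and $Z\subseteq W$ the set
of neighbors of $V$ in $\sigma$. If $Z$ lies within a single constraint of
$\sigma$, then:
\begin{align*}
  \I_\sigma[V:W]\le\I[V:Z]~.
\end{align*}
\end{lemma}

The right side is computed from $p$, and it is zero when $Z$ is empty. The
hypothesis is automatic if $V$ has at most one neighbor. The proof is in
Appendix~\ref{app:lemma}.

\subsection{Properties of the Measure}

\begin{theorem}[James, Emenheiser, and Crutchfield]
For two sources and a target on finite alphabets:
\begin{itemize}
\item[(i)] For every $p$,
  $\Idep[0]=\min\{\I_\phi[X_0:Y|X_1],\,\I_\tau[X_0:Y|X_1]\}$, and likewise with
  the sources exchanged.
\item[(ii)] For every $p$, exactly one decomposition satisfies \textbf{(SR)}
  and has $\Ipart[i]=\Idep[i]$ for $i=0,1$. It also satisfies \textbf{(S)},
  \textbf{(M)}, \textbf{(LP)}, and \textbf{(Id)}.
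\item[(iii)] This decomposition violates \textbf{(BP)} for some $p$, and its
  redundancy is not a function of the two source-target marginals.
\end{itemize}
\end{theorem}

The proof runs through the union information $U=\min\{F(\phi),F(\tau)\}$.
Appendix~\ref{app:lattice} deduces from the lemma both part~(i) and the
relations:
\begin{gather}
  \Idep[0]=U-I_1~,\qquad \Idep[1]=U-I_0~,\label{eq:unique}\\
  \max\{I_0,\,I_1\}\le U\le\min\{I_0+I_1,\,I_{01}\}~.\label{eq:bounds}
\end{gather}
The four partial informations are the four gaps in Eq.~\eqref{eq:bounds}:
\begin{equation}
\begin{aligned}
  \Ipart[0]&=U-I_1~, &\qquad \Ipart[0\cdot1]&=I_0+I_1-U~,\\
  \Ipart[1]&=U-I_0~, &\qquad \Ipart[01]&=I_{01}-U~.
\end{aligned}
\label{eq:atoms}
\end{equation}
Appendix~\ref{app:axioms} reads part~(ii) from these. Part~(iii) is proved
next.

\section{Examples \& Comparisons}
\label{sec:examples}

Let $Y$ be a fair bit. Let each source be a copy of $Y$ that is replaced by an
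erasure symbol $*$ with probability $1/2$, the pair of erasure events being
independent of $Y$. This fixes the source-target marginals and gives
$I_0=I_1=1/2$. The two channels are identical, so \textbf{(BP)} requires
$\Ipart[0]=0$ however the erasures are coupled.

First, let the erasures be independent. At least one copy survives with
probability $3/4$, so $I_{01}=3/4$. The source-target marginals allow only the
eight outcomes with $x_0,x_1\in\{y,*\}$, and $p$ is uniform on these. Hence
$p_\phi=p_\tau=p$ and $U=3/4$. By Eq.~\eqref{eq:atoms},
$\Ipart[0]=\Ipart[0\cdot1]=1/4$, and \textbf{(BP)} fails.

Second, let the erasures coincide, so that $X_0=X_1$. Now $I_{01}=1/2$, and
Eq.~\eqref{eq:bounds} forces $U=1/2$. The redundancy is $1/2$, although the
source-target marginals have not changed. This proves part~(iii). A similar
contrast between independent and shared noise is used for a different measure
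in Ref.~\cite[Prop.~2]{VRM}.

As a check, let exactly one source be erased. Up to relabeling, this is the
\textsc{Pnt.\ Unq.} distribution~\cite{FL}. The set $\Delta(\phi)$ is as
before, so $F(\phi)=3/4$. In any member of $\Delta(\tau)$ one source reveals
$Y$, so $F(\tau)=I_{01}=1$. All four components then equal $1/4$, in agreement
with Table~I of Ref.~\cite{JEC}.

\section{Discussion}
\label{sec:discussion}

\subsection{Bounding versus Solving}

The proofs in Section~\ref{sec:extant} use two kinds of fact. Below the
triangle, the maximizers factorize. At the triangle they need not, and one
appeals instead to connected information or to a variational description of
co-information. The lemma covers both situations at once, since it needs only
a feasible competitor and never asks whether that competitor is optimal.
Working with $U$ then removes the edge identities and case distinctions of
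Ref.~\cite{JEC}, and it does so without the reference families of
Ref.~\cite{VRM}.

Comparing a maximizer with a competitor is a standard device, and the lemma's
special cases are known. They express the Markov property of log-linear
models~\cite{DLS} and the nonnegativity of connected
information~\cite{Schneidman,Amari}. The economy comes from treating these as
one statement and seeing that it suffices.

The familiar formulas now appear as consequences. Equation~\eqref{eq:fork}
below gives $\I_\phi[X_0:X_1|Y]=\I_\phi[X_0:X_1Y]-I_0\le0$, so the sources are
conditionally independent under $p_\phi$. It follows that
$I_0+I_1-F(\phi)=\I_\phi[X_0:X_1]$. The redundancy in Eq.~\eqref{eq:atoms} is
thus the larger of $\I_\phi[X_0:X_1]$ and the co-information of $p_\tau$, as
found in Ref.~\cite{VRM}.

\subsection{Limitations}

With more than two sources, Ref.~\cite{JEC} defines the unique information of
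one source by merging all the others into a single variable. Part~(i)
therefore holds there too, with $X_1$ the merged variable. Part~(ii) is
bivariate, as it is in the original, and we make no claim about the PID lattice
for three or more sources. Also, while the proof avoids finding $p_\tau$,
evaluating the measure on a general distribution still calls for $F(\tau)$.

\section{Conclusion}
\label{sec:conclusion}

For two sources and a target on finite alphabets, the general properties of
$\Idep$ rest on one resampling inequality. Applied to the target, it evaluates
six nodes and bounds the triangle by the total information. Applied to a
source, it bounds the fork by the sum of the individual informations. The
smaller of the fork and triangle values is then the union information of a
symmetric, nonnegative decomposition.

\appendix

\section{Resampling a Maximum Entropy Distribution}
\label{app:lemma}

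Here, we prove the lemma. Since $Z$ lies within a constraint,
$p_\sigma(z)=p(z)$. Writing $z$ for the $Z$-part of $w$, define:
\begin{align*}
  s(v,w)=p_\sigma(w)\,p(v|z)~.
\end{align*}
(If $p(z)=0$, then $p_\sigma(w)=0$ and we set $s(v,w)=0$.) Summing gives
$s(w)=p_\sigma(w)$ and $s(v,z)=p(v,z)$. Every constraint lies within $W$ or
within $VZ$, so $s\in\Delta(\sigma)$ and $\Ent_s[VW]\le\Ent_\sigma[VW]$. The
distributions $s$ and $p_\sigma$ have the same $W$-marginal, and both have the
$V$-marginal of $p$. Therefore:
\begin{align*}
  \I_\sigma[V:W]\le\I_s[V:W]=\I_s[V:Z]=\I[V:Z]~.
\end{align*}
The first equality holds because $s(v|w)$ depends only on $z$, and the second
because $s(v,z)=p(v,z)$. \hfill$\square$

\section{Sources-Target Information on the Lattice}
\label{app:lattice}

Dropping a source cannot increase mutual information, so:
\begin{align}
  F(\sigma)\ge\I_\sigma[X_i:Y]=I_i\qquad\text{whenever }X_iY\in\sigma~.
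  \label{eq:lower}
\end{align}

Apply the lemma with $V=Y$. If $Y$ has no neighbor, it gives $F(\sigma)=0$. If
$X_i$ is the only neighbor, it gives $F(\sigma)\le I_i$, and so
$F(\sigma)=I_i$ by Eq.~\eqref{eq:lower}. At the triangle, the neighbors form
the constraint $X_0X_1$, and it gives $F(\tau)\le I_{01}$.

At the fork, apply it with $V=X_0$, whose only neighbor is $Y$. With the chain
rule, this gives:
\begin{align}
  F(\phi)-I_1=\I_\phi[X_0:Y|X_1]\le\I_\phi[X_0:X_1Y]\le I_0~.
  \label{eq:fork}
\end{align}
These upper bounds on $F(\tau)$ and $F(\phi)$, with Eq.~\eqref{eq:lower},
prove Eq.~\eqref{eq:bounds}.

The increments along the edges in Eq.~\eqref{eq:edges} are $I_0$, $I_0$,
$F(\phi)-I_1$, and $F(\tau)-I_1$. By Eq.~\eqref{eq:fork} the first two may be
dropped from the minimum, so $\Idep[0]=U-I_1$. By the chain rule, the last two
are the conditional mutual informations in part~(i). Exchanging the sources
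fixes $\phi$ and $\tau$, and hence $U$. This proves Eq.~\eqref{eq:unique} and
part~(i). \hfill$\square$

\section{Axioms of the Bivariate Decomposition}
\label{app:axioms}

\subsection*{Self-redundancy}

The values in Eq.~\eqref{eq:atoms} sum to $\Icap[0]=I_0$, $\Icap[1]=I_1$, and
$\Icap[01]=I_{01}$. By Eq.~\eqref{eq:unique} they have the prescribed unique
informations. They are the only such values, since \textbf{(SR)} and
$\Ipart[0]$ determine the other three components.

\subsection*{Nonnegativity and Monotonicity}

Property \textbf{(LP)} is Eq.~\eqref{eq:bounds}. If $\alpha\preceq\beta$, then
$\Icap[\beta]-\Icap[\alpha]$ is a sum of partial informations, and
\textbf{(M)} follows.

\subsection*{Symmetry}

Both $I_0+I_1$ and $U$ are unchanged by exchanging the sources. So is their
difference $\Icap[0\cdot1]$.

\subsection*{Identity}

Let $Y=(X_0,X_1)$. The source-target marginals fix the distribution of $Y$ and
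force each source to equal the corresponding coordinate of $Y$ with probability
one. Thus $\Delta(\phi)=\Delta(\tau)=\{p\}$ and $U=I_{01}=\Ent[X_0X_1]$. Since
$I_i=\Ent[X_i]$:
\begin{align*}
  \Icap[0\cdot1]=\Ent[X_0]+\Ent[X_1]-\Ent[X_0X_1]=\I[X_0:X_1]~.
\end{align*}
This completes part~(ii), and with it the theorem. \hfill$\square$

\end{document}
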